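\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathcal R}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\dd}{\mathrm d}

\title{Performance Guarantees for Bayesian Nonparametric DRO:\\ A Short Proof by Affine Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the finite-sample and consistency guarantees of Bariletto, Nguyen, and Ho for Distributionally Robust Optimization (DRO) with a Hierarchical Dirichlet Process (HDP) posterior. We place the ambiguity function between two parallel lines and integrate. Both theorems follow from the resulting inequality, with two different choices of slope. The posterior of the shared base measure is never computed, so the Chinese restaurant franchise and the assumption of continuous data are not needed. The finite-sample bound is obtained with half the original curvature term, and consistency is obtained without any condition on derivatives.
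\end{abstract}

\section{Introduction}

Many problems in statistics and machine learning ask for a decision that performs well on average under an unknown distribution $p$. In symbols, one would like to solve
\begin{equation*}
    \min_{\theta\in\Theta}\R_p(\theta),\qquad \R_p(\theta):=\int_\Xi h(\theta,\xi)\,p(\dd\xi),
\end{equation*}
for a loss $h$, with only a sample from $p$ in hand. Economic decision theory studies a similar problem, and the smooth ambiguity model of \citet{kmm} suggests minimizing
\begin{equation}\label{eq:criterion}
    V(\theta):=\int\phi\big(\R_p(\theta)\big)\,Q(\dd p).
\end{equation}
Here $Q$ expresses beliefs about $p$, and the increasing convex function $\phi$ penalizes decisions whose risk is uncertain. \citet{bh} turned \eqref{eq:criterion} into a distributionally robust optimization (DRO) method by taking $Q$ to be a Dirichlet process (DP) posterior. \citet{bnh}, henceforth BNH, extended the method to grouped data through the hierarchical Dirichlet process (HDP).

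The main theoretical result of BNH, in Section~6 of their article, is that the minimizer of $V$ inherits the guarantees of empirical risk minimization (ERM). It consists of a finite-sample theorem and a consistency theorem. Their proof first computes the HDP predictive distribution from the Chinese restaurant franchise, using the absence of ties to determine the latent seating arrangement. It then expands $\phi$ to second order around the true risk of each decision, which gives a uniform estimate on the scale of $\phi$. For consistency, a series of limits is derived on that scale and then transferred to the risk itself.

This article simplifies that argument in three ways:
\begin{enumerate}
    \item We do not compute the predictive distribution. The other groups and the prior enter with a known total weight, and nothing else about them is used;
    \item We replace the decision-dependent expansions by one pair of parallel lines enclosing $\phi$. This controls the excess risk directly, on its own scale;
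    \item We read both theorems off the same inequality. The separate limiting argument disappears, along with two of its three hypotheses on $\phi$.
\end{enumerate}
The only outside facts required are the mean and the conjugacy of an ordinary DP.

\paragraph{Related Literature.} The only earlier proofs we know are that of BNH and its single-source predecessor in \citet{bh}, which also rests on a second-order estimate. The latter article already bounds the prior's contribution by the range of the loss. It also observes in a footnote that its estimates can be adapted to give bounds involving $\sup_t|\phi(t)-t|$; we show that no other information on $\phi$ is needed. Conditioning on a random base measure goes back to \citet{antoniak}. That mixtures of Dirichlet priors are consistent when the concentration parameter is bounded was shown for discrete data by \citet{fd}; see \citet{linero} for a recent treatment by conditioning, and for failures when that parameter is unbounded. \citet{cds} study hierarchical posteriors without latent tables, and \citet{dp} give a decision-theoretic foundation for smooth ambiguity with Dirichlet and related priors. Finally, comparing a criterion at its own minimizer and at the true one is the standard device of ERM theory \citep[Chapter~8]{dgl}, and BNH use it too. We claim none of these tools as new: our contribution is the shorter route to the theorems.

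\bigskip
Section~\ref{sec:HDP} describes the model. Section~\ref{sec:guarantees} states the comparison lemma and the two theorems, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:main} contains the complete proofs. Appendix~\ref{app:further}, which those proofs do not use, recovers the companion statistical results of BNH.

\section{The Hierarchical Dirichlet Process}\label{sec:HDP}

Let $\Xi$ be a Borel subset of $\mathbb R^k$. For $\alpha>0$ and a probability measure $q$ on $\Xi$, we write $p\sim\DP(\alpha,q)$ if $(p(A_1),\dots,p(A_m))$ has the Dirichlet law with parameters $(\alpha q(A_1),\dots,\alpha q(A_m))$ whenever $A_1,\dots,A_m$ is a Borel partition of $\Xi$. We use two classical properties.

\begin{proposition}[\citealp{ferguson}]\label{pro:ferguson}
Let $p\sim\DP(\alpha,q)$.
\begin{enumerate}
    \item[(a)] For bounded measurable $f$, one has $\mathbb E\int f\,\dd p=\int f\,\dd q$.
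    \item[(b)] If $\xi_1,\dots,\xi_n$ are iid from $p$ given $p$, then
    $p\mid\xi_1,\dots,\xi_n\sim\DP\big(\alpha+n,\ \frac{\alpha q+\sum_j\delta_{\xi_j}}{\alpha+n}\big)$.
\end{enumerate}
\end{proposition}

The data $\bxi^N$ consist of $S$ groups $\bxi_s=(\xi_{s1},\dots,\xi_{sN_s})$, with $N=N_1+\dots+N_S$. The HDP model of \citet{teh} is
\begin{equation*}
    p_0\sim\DP(\alpha_0,H),\qquad
    p_s\mid p_0\overset{\mathrm{ind}}{\sim}\DP(\alpha_s,p_0),\qquad
    \xi_{sj}\mid p_0,\dots,p_S\overset{\mathrm{ind}}{\sim}p_s .
\end{equation*}
From now on, fix an arbitrary group $s$ and put
\begin{equation*}
    \hat p:=\frac1{N_s}\sum_{j=1}^{N_s}\delta_{\xi_{sj}},\qquad w:=\frac{N_s}{\alpha_s+N_s}.
\end{equation*}
The criterion for this group is \eqref{eq:criterion}, with $Q$ the posterior of $p_s$ given $\bxi^N$. Given $p_0$, the pair $(p_s,\bxi_s)$ is independent of the other groups and follows the model of Proposition~\ref{pro:ferguson}(b). Hence
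\begin{equation}\label{eq:mixture}
    Q=\int\DP\big(\alpha_s+N_s,\ w\hat p+(1-w)q\big)\,\Lambda(\dd q),
\end{equation}
where $\Lambda$ is the posterior of $p_0$.

We never need to identify $\Lambda$: \emph{the results below hold for \eqref{eq:mixture} with any data-dependent probability law $\Lambda$.} In particular, they hold for the version of the posterior used by BNH (their Section~7.2), which is \eqref{eq:mixture} with a specific DP as $\Lambda$. A point mass $\Lambda$ gives the single-source criterion.

\section{Performance Guarantees}\label{sec:guarantees}

Suppose that group $s$ is actually sampled from $p_s^\star$, and write $\R_\star:=\R_{p_s^\star}$. As in BNH, the loss $h:\Theta\times\Xi\to[0,K]$ is measurable in $\xi$, with $0<K<\infty$, and we are given minimizers
\begin{equation*}
    \hat\theta\in\arg\min_{\theta\in\Theta}V(\theta),\qquad
    \theta_\star\in\arg\min_{\theta\in\Theta}\R_\star(\theta).
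\end{equation*}
The guarantees are expressed through the uniform error of the empirical risk:\footnote{Our inequalities hold for every realization of the data. Statements involving $\mathbb P$ refer to the true sampling law and presuppose, as in BNH, that the events concerned are measurable.}
\begin{equation*}
    \Delta:=\sup_{\theta\in\Theta}\big|\R_{\hat p}(\theta)-\R_\star(\theta)\big|,
    \qquad B:=w\Delta+(1-w)K.
\end{equation*}
The following Lemma says that the excess risk is at most $2B$, plus the horizontal width of any upward-sloping strip that contains the graph of $\phi$.

\begin{lemma}\label{lem:lines}
Let $\phi$ be measurable, and suppose that $ct+a\le\phi(t)\le ct+b$ on $[0,K]$, with $c>0$. Then
\begin{equation}\label{eq:chain}
    c\big(\R_\star(\hat\theta)-B\big)+a\ \le\ V(\hat\theta)\ \le\ V(\theta_\star)\ \le\ c\big(\R_\star(\theta_\star)+B\big)+b .
\end{equation}
In particular, $0\le\R_\star(\hat\theta)-\R_\star(\theta_\star)\le 2B+(b-a)/c$.
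\end{lemma}

Taking $c$ to be the largest slope of $\phi$ yields the finite-sample theorem.

\begin{theorem}\label{thm:finite}
Let $\phi$ be continuous, convex and strictly increasing on $[0,K]$, and twice continuously differentiable on $(0,K)$. Suppose that $F_\phi:=\sup_{(0,K)}\phi'$ and $S_\phi:=\sup_{(0,K)}\phi''$ are finite.\footnote{Continuity at the endpoints and finiteness of these constants are implicit in BNH and explicit in \citet{bh}.} Then
\begin{equation}\label{eq:finite}
    \phi\big(\R_\star(\hat\theta)\big)-\phi\big(\R_\star(\theta_\star)\big)
    \ \le\ F_\phi\big(\R_\star(\hat\theta)-\R_\star(\theta_\star)\big)
    \ \le\ 2F_\phi B+\frac{K^2}{2}S_\phi .
\end{equation}
Consequently, for every $\delta>0$,
\begin{multline}\label{eq:prob}
    \mathbb P\Big[\phi\big(\R_\star(\hat\theta)\big)-\phi\big(\R_\star(\theta_\star)\big)\le\delta\Big]\\
    \ge\ \mathbb P\bigg[\Delta\le\frac{\alpha_s+N_s}{N_s}\bigg(\frac{\delta}{2F_\phi}-\frac{\alpha_s}{\alpha_s+N_s}K-\frac{K^2}{4}\frac{S_\phi}{F_\phi}\bigg)\bigg].
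\end{multline}
\end{theorem}

The theorem of BNH is \eqref{eq:prob} with $K^2/2$ in place of $K^2/4$. That replacement shrinks the event on the right, so Theorem~\ref{thm:finite} implies theirs.

For the asymptotic theorem, let $N_s\to\infty$ with $\alpha_s$ fixed, and use $\phi=\phi_{N_s}$ in the criterion. The sizes of the other groups may vary arbitrarily. This time we take $c=1$.

\begin{theorem}\label{thm:consistency}
Let the functions $\phi_n$ be measurable, with $\eta_n:=\sup_{t\in[0,K]}|\phi_n(t)-t|\to0$. If $\Delta\to0$ almost surely, then almost surely
\begin{equation*}
    \R_\star(\hat\theta)\to\R_\star(\theta_\star)
    \qquad\text{and}\qquad
    V(\hat\theta)\to\R_\star(\theta_\star).
\end{equation*}
\end{theorem}

\begin{remark}
BNH assume in addition that each $\phi_n$ is as in Theorem~\ref{thm:finite}, that $S_{\phi_n}\to0$, and that $\sup_nF_{\phi_n}<\infty$. The last two conditions are real restrictions even for smooth convex functions. For instance, $\phi_n(t)=t+(K/n)(t/K)^{n^2}$ has $\eta_n=K/n$, whereas $F_{\phi_n}=n+1$ and $S_{\phi_n}=n(n^2-1)/K$.
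\end{remark}

\section{Conclusion}\label{sec:conclusion}

The guarantees for the HDP criterion rest on two facts: the posterior mean of the risk is within $B$ of the true risk, and $\phi$ is close to an affine function. Neither fact involves the top level of the hierarchy, so the same proof covers tied or discrete observations and any prior on $p_0$. An explicit description of the posterior remains useful for simulating the criterion and for quantifying the benefit of sharing information across groups. The two theorems do not require it.

\appendix
\section{Technical Proofs and Further Results}

\subsection{Proofs of the Main Results}\label{app:main}

\paragraph{Proof of Lemma~\ref{lem:lines}.} By \eqref{eq:mixture} and Proposition~\ref{pro:ferguson}(a), for every $\theta$,
\begin{equation}\label{eq:mean}
    m(\theta):=\int\R_p(\theta)\,Q(\dd p)=w\,\R_{\hat p}(\theta)+(1-w)\int\R_q(\theta)\,\Lambda(\dd q).
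\end{equation}
All risks lie in $[0,K]$, so $|m(\theta)-\R_\star(\theta)|\le w\Delta+(1-w)K=B$. Setting $t=\R_p(\theta)$ in the bounds on $\phi$ and integrating against $Q$ gives $c\,m(\theta)+a\le V(\theta)\le c\,m(\theta)+b$. The lower bound at $\hat\theta$ and the upper bound at $\theta_\star$ give the outer inequalities in \eqref{eq:chain}. The middle one holds because $\hat\theta$ minimizes $V$. For the last claim, compare the two ends of \eqref{eq:chain} and recall that $\theta_\star$ minimizes $\R_\star$. \qed

\paragraph{Proof of Theorem~\ref{thm:finite}.} Since $\phi$ is convex and strictly increasing, $F_\phi=\lim_{u\uparrow K}\phi'(u)>0$. Thus $0\le F_\phi-\phi'(u)\le S_\phi(K-u)$ on $(0,K)$, and integration over $(0,t)$ gives
\begin{equation}\label{eq:strip}
    0\le\phi(0)+F_\phi t-\phi(t)\le\frac{K^2}{2}S_\phi,\qquad t\in[0,K].
\end{equation}
Lemma~\ref{lem:lines}, with $c=F_\phi$, $b=\phi(0)$ and $a=b-K^2S_\phi/2$, yields the second inequality in \eqref{eq:finite}. The first holds because $\phi'\le F_\phi$. The event on the right of \eqref{eq:prob} is exactly $\{2F_\phi B+K^2S_\phi/2\le\delta\}$, so \eqref{eq:prob} follows. \qed

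\paragraph{Proof of Theorem~\ref{thm:consistency}.} Lemma~\ref{lem:lines}, with $c=1$ and $b=-a=\eta_{N_s}$, gives
\begin{equation*}
    0\le\R_\star(\hat\theta)-\R_\star(\theta_\star)\le2(B+\eta_{N_s}),
    \qquad
    \big|V(\hat\theta)-\R_\star(\theta_\star)\big|\le B+\eta_{N_s},
\end{equation*}
where the second bound uses $\R_\star(\hat\theta)\ge\R_\star(\theta_\star)$ in \eqref{eq:chain}. Both bounds vanish almost surely, because $B\le\Delta+K\alpha_s/(\alpha_s+N_s)$. \qed

\subsection{Further Results}\label{app:further}

\paragraph{The Uniform Estimate.} The lemma on which BNH base their theorems was not needed above, but it can be recovered with the same constants. By \eqref{eq:strip}, any two values of $\phi(t)-F_\phi t$ differ by at most $K^2S_\phi/2$. Hence $|V(\theta)-\phi(\R_\star(\theta))|\le F_\phi|m(\theta)-\R_\star(\theta)|+K^2S_\phi/2$. With $\bar q:=\int q\,\Lambda(\dd q)$, Equation~\eqref{eq:mean} then gives
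\begin{equation*}
    \sup_{\theta}\big|V(\theta)-\phi(\R_\star(\theta))\big|
    \le wF_\phi\Delta+(1-w)F_\phi\sup_{\theta}\big|\R_{\bar q}(\theta)-\R_\star(\theta)\big|+\frac{K^2}{2}S_\phi .
\end{equation*}
In BNH, $\Lambda$ is a DP centered at $(\alpha_0H+\sum_{r,j}\delta_{\xi_{rj}})/(\alpha_0+N)$. Substituting this measure for $\bar q$ gives their statement.

\paragraph{Limits of Optimizers.} If $\Theta\subseteq\mathbb R^d$ and $h$ is continuous in $\theta$, then $\R_\star$ is continuous by bounded convergence. So $\hat\theta\to\bar\theta\in\Theta$ and $\R_\star(\hat\theta)\to\R_\star(\theta_\star)$ imply $\R_\star(\bar\theta)=\R_\star(\theta_\star)$. This is the argument of BNH, unchanged.

\paragraph{Outlier Robustness.} Section~11 of BNH considers one sample of size $n$ and the family $A$ of its subsamples of size $(1-\varepsilon)n$, where $\varepsilon\in[0,1/2)$. For $\bxi\in A$, let $p_{\bxi}$ be the empirical distribution. Let $V_{\bxi}$ be the criterion built from $\phi_n$ and the posterior given $\bxi$ under a DP prior with concentration $\alpha$. The estimator $\hat\theta_\varepsilon$ minimizes $V^\varepsilon:=\inf_{\bxi\in A}V_{\bxi}$, and $\R_\star$ now denotes the risk under the uncontaminated law.

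\begin{proposition}\label{pro:doro}
Let $\Delta_\varepsilon:=\sup_\theta|\inf_{\bxi\in A}\R_{p_{\bxi}}(\theta)-\R_\star(\theta)|$ and $\rho_n:=\eta_n+K\alpha/(\alpha+(1-\varepsilon)n)$. Then
\begin{equation*}
    \R_\star(\hat\theta_\varepsilon)-\R_\star(\theta_\star)\le2(\Delta_\varepsilon+\rho_n).
\end{equation*}
\end{proposition}

\begin{proof}
By \eqref{eq:mean} and the definition of $\eta_n$, we have $|V_{\bxi}-\R_{p_{\bxi}}|\le\rho_n$ on $\Theta$ for every $\bxi\in A$. Taking infima gives $|V^\varepsilon-\R_\star|\le\Delta_\varepsilon+\rho_n$. Now use $V^\varepsilon(\hat\theta_\varepsilon)\le V^\varepsilon(\theta_\star)$.
\end{proof}

BNH take $\phi_n(t)=\beta_n(e^{t/\beta_n}-1)$ with $\beta_n\to\infty$. Then $\eta_n=\phi_n(K)-K\to0$ and $\phi_n'\le e^{K/\beta_n}=O(1)$ on $[0,K]$. Proposition~\ref{pro:doro} therefore gives their bound $\phi_n(\R_\star(\hat\theta_\varepsilon))-\phi_n(\R_\star(\theta_\star))\le o(1)+O(1)\,\Delta_\varepsilon$.

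\end{document}
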